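# THE OPTIMAL COST OF ESTIMATING THE STABILITY OF HYPOTHESES BASED ON OPERATIONAL SIMILARITY

Claude

*Autonomous unpublished manuscript*

The complexity of estimating the integral stability index of a hypothesis with $n$ examples is studied. Kuznetsov proved that exact computation of this index is #P-complete. For randomized algorithms that use the similarity operation as a black box, the cost of reaching any fixed relative error is shown to be $c^{\,n+o(n)}$, where $c=1.0872\ldots$ is an explicit constant. The upper bound improves the known base $\sqrt2$, and the matching lower bound is unconditional. The optimal base in this model is also found for every exponential approximation factor. For examples given as sets of at most $n^3$ descriptors in all, the best factor attainable in randomized polynomial time is shown to be $2^{\,n/2-n/(\log n)^{1\pm o(1)}}$, unless NP $\subseteq$ BPP.

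## 1. SIMILARITY, HYPOTHESES AND THEIR STABILITY

In the JSM-method and in formal concept analysis, examples are generalized by taking what they have in common. This is formalized by a *similarity operation* $\sqcap$, which is idempotent, commutative and associative and has an absorbing empty object. In the *Boolean case*, objects are subsets of a set of $m$ descriptors and $\sqcap$ is intersection. Other similarity operations act on intervals or on sets of graphs [1].

**Definition 1.1.** A *hypothesis* is a pair $\langle h,\{X_1,\dots,X_n\}\rangle$ such that $h=X_1\sqcap\dots\sqcap X_n$, the $X_i$ are all the positive examples containing $h$, and no negative example contains $h$. We assume $n\ge3$.

**Definition 1.2** [1]. Let $g_\Sigma$ be the number of subsets of $\{X_1,\dots,X_n\}$ that have between $2$ and $n-1$ members and whose similarity is $h$. The *integral stability index* is
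$$I_\Sigma=\frac{g_\Sigma}{2^n-n-2}.$$

Kuznetsov's main complexity result [1, Theorem 5.1] is that computing $I_\Sigma$ is #P-complete in the Boolean case. It does not say how much work is needed, or how much accuracy must be given up to avoid that work. We answer the first question for black-box algorithms in Theorem 4.1, and the second for Boolean data in Theorem 5.1.

## 2. COMPUTING STABILITY: EARLIER RESULTS

The exact algorithm of [1] enumerates the subsets counted by $g_\Sigma$, of which there may be almost $2^n$; see also [2]. Babin and Kuznetsov [3] gave a Monte Carlo estimate with small additive error and ruled out a fully polynomial randomized approximation scheme unless NP = RP. Further bounds on the index appear in [4]. Additive estimates cannot separate exponentially small values of the index.

Relative error can be achieved faster than by exhaustive search using general methods for self-reducible problems with an easy decision version [5]. The best bound we know for unrestricted data is $2^{n/2}$, up to polynomial factors. It follows from the enumerate-or-sample theorem of Clinch, Gaspers, Mackenzie and Wang [6]. Theorem 4.1 lowers the exponent from $1/2$ to $0.1207\ldots$ and shows that no black-box method can lower it further.

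In the Boolean case, the problem amounts to counting independent sets of a hypergraph, or models of a monotone CNF. Subexponential counting algorithms have recently been announced for CNFs of fixed width (see [7]). They apply when each descriptor is missing from boundedly many examples. Our algorithm needs no such restriction, and our lower bounds do not use the Exponential Time Hypothesis.

Approximating this count is known to be NP-hard within $2^{n^{1-\varepsilon}}$ [8] and within some exponential factor [9]. The vertex cover theorem of Dinur, Guruswami, Khot and Regev [10] readily gives hardness within $2^{(1/2-\varepsilon)n}$ for each fixed $\varepsilon>0$, while the factor $2^{n/2}$ is trivially attainable. Theorem 5.1 identifies the next term of the exponent, up to a factor $(\log n)^{o(1)}$.

We use several known ideas. The sampler in §4 is a form of sequential Monte Carlo, or "go with the winners" [11, 12]. Inequality (2) comes from Chao and Yu's entropy proof of the Kruskal–Katona theorem [13]. The passage from entropy to probability is a blowing-up argument [14]. What is new in §4 is the resulting worst-case analysis and its optimality. The reduction in §5 follows the outline of [10], with hyperplanes in place of the long code. The algorithm in §5 combines randomized rounding with a sequential coupling in the manner of Marton [15].

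## 3. DEFINITIONS AND NOTATION

Logarithms are binary, $[n]=\{1,\dots,n\}$, $\operatorname{Ent}$ is Shannon entropy, and $H(x)=-x\log x-(1-x)\log(1-x)$. We use the standard bounds
$$\frac{2^{nH(s/n)}}{n+1}\le\binom ns\le2^{nH(s/n)},\qquad \sum_{j\le\sigma n}\binom nj\le2^{nH(\sigma)}\quad(\sigma\le1/2).$$

**Definition 3.1.** A randomized algorithm *estimates $I_\Sigma$ within a factor $R$* if its output lies in $[I_\Sigma/R,\;RI_\Sigma]$ with probability at least $2/3$.

**Definition 3.2.** An algorithm is *operational* if it works for every similarity operation and accesses objects only by applying $\sqcap$ to, or testing equality of, objects it already holds. Initially it holds $h,X_1,\dots,X_n$. A call of $\sqcap$ or an equality test counts as one step.

The exact algorithm of [1] is of this kind.

**Definition 3.3.** A set $T\subseteq[n]$ is *removable* if $|T|\le n-2$ and the similarity of the $X_i$ with $i\notin T$ is $h$.

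The family $F$ of removable sets is a *downset*, that is, it is closed under taking subsets. It has $g_\Sigma+1$ members, and membership is tested with at most $n$ calls. Estimating $I_\Sigma$ is the same as estimating $g_\Sigma$. We have $g_\Sigma=0$ exactly when no singleton is removable. Our algorithms check this first, so we assume $g_\Sigma\ge1$.

**Definition 3.4.** Let $0\le\gamma<1$. A pair $(\sigma,d)$ is *admissible* if $0\le\sigma\le1/2$ and $H(\sigma)+\gamma\le d\le1$. Put
$$\psi(\sigma,d)=H(\sigma)-d\,H(\sigma/d),\qquad \kappa(\gamma)=\max_{(\sigma,d)\text{ admissible}}\psi(\sigma,d),$$
where $\psi(0,0)=0$.

Since $H(\sigma)\ge2\sigma$, admissible pairs have $\sigma\le d/2$. For $\sigma>0$, the function $\psi$ decreases strictly in $d$ and vanishes at $d=1$. Hence $\kappa(\gamma)>0$, and a maximizer has $\sigma>0$ and $d=H(\sigma)+\gamma<1$. Numerically,
$$\kappa(0)=0.1207\ldots\ \ (\text{at }\sigma\approx0.126),\qquad 2^{\kappa(0)}=1.0872\ldots,\qquad \kappa(1/2)\approx0.018.$$

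## 4. COMPLEXITY OF ESTIMATION FOR AN ARBITRARY SIMILARITY OPERATION

**Theorem 4.1.** *Fix a rational $\gamma\in[0,1)$.*

*(a) For every $\varepsilon\in(0,1)$, an operational algorithm estimates $I_\Sigma$ within $1+\varepsilon$ in $2^{\kappa(0)n+o(n)}\varepsilon^{-2}$ steps.*

*(b) If $\gamma>0$, an operational algorithm estimates $I_\Sigma$ within $2^{\gamma n/2}$ in $2^{\kappa(\gamma)n+o(n)}$ steps.*

*(c) Every operational algorithm that estimates $I_\Sigma$ within $2^{\gamma n/2+o(n)}$ makes at least $2^{\kappa(\gamma)n-o(n)}$ calls in the worst case.*

In the Boolean case, (a) gives running time $1.088^n\varepsilon^{-2}\operatorname{poly}(n,m)$. The proof shows that the same upper and lower bounds hold for estimating the size of any downset from membership queries.

Write $\kappa=\kappa(\gamma)$ and assume that $n$ is large. We first prove two lemmas showing that random subsets of the members of a large family are well spread. We then describe the algorithm.

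**Lemma 4.2.** *Let $G$ be a nonempty family of $t$-subsets of $[n]$. Choose $A\in G$ uniformly, and let $T$ be a uniform $s$-subset of $A$, where $0\le s\le t$. Then*
$$\operatorname{Ent}(T)\ge\min\Big\{\log\binom ns,\ \log|G|-\gamma n\Big\}-\kappa n-O(\log n),\tag{1}$$
*with an absolute implied constant.*

**Proof.** Let $\xi_1,\dots,\xi_t$ be a uniformly random ordering of $A$. Put
$$e_s=\operatorname{Ent}(\{\xi_1,\dots,\xi_s\}),\qquad u_s=2^{\operatorname{Ent}(\xi_s\mid\xi_1,\dots,\xi_{s-1})}\ge1.$$
Then $\operatorname{Ent}(T)=e_s=\sum_{i\le s}\log(u_i/i)$ and $e_t=\log|G|$. We first recall why
$$u_s\ge u_{s+1}+1\qquad(1\le s<t).\tag{2}$$
Using an independent coin, let $\zeta=\xi_s$ with probability $\theta$, and $\zeta=\xi_{s+1}$ otherwise. Given $\xi_1,\dots,\xi_{s-1}$, the variables $\zeta$ and $\xi_s$ have the same law. Since $\xi_{s+1}\ne\xi_s$,
$$\log u_s\ge\operatorname{Ent}(\zeta\mid\xi_1,\dots,\xi_s)=H(\theta)+(1-\theta)\log u_{s+1}.$$
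Taking $\theta=1/(1+u_{s+1})$ gives (2). In particular, the sequence $e_s$ is concave.

Let $D=\lfloor\log|G|\rfloor$. We claim that
$$e_s\ge\log\binom Ds\qquad(s\le\min\{t,D\}).\tag{3}$$
If (3) fails at $s$, then $u_i<D-i+1$ for some $i\le s$. By (2), $u_j<D-j+1$ for all $i\le j\le t$, and $u_t\ge1$ forces $t<D$. Adding the terms with $s<j\le t$ gives $e_t<\log\binom Dt\le D$, a contradiction.

If $D<\gamma n$, then (1) is trivial. Otherwise let $s_0$ be the largest integer in $[0,n/2]$ with $nH(s_0/n)\le D-\gamma n$. For $s\le\min\{s_0,t\}$ the pair $(s/n,D/n)$ is admissible, so (3) gives
$$e_s\ge nH(s/n)-\kappa n-\log(n+1).\tag{4}$$
This proves (1) for these $s$.

Now let $s_0<s\le t$. Consecutive values of $nH(j/n)$ differ by $O(\log n)$, and $D\le n$. So the maximality of $s_0$ gives $nH(s_0/n)\ge D-\gamma n-O(\log n)$. By concavity $e_s\ge\min\{e_{s_0},e_t\}$, and (1) follows from (4) at $s_0$. □

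**Lemma 4.3.** *There is a function $\eta=\eta(n)=O(\sqrt n\log^{3/2}n)$, $\eta\ge0$, with the following property. In the setting of Lemma 4.2, let $\nu_s$ be the law of $T$, let $0<g\le n^4|G|$, and put*
$$\Lambda_s=\max\Big\{1,\ \min\Big\{\binom ns,\ g2^{-\gamma n}\Big\}\Big\}.$$
*Call an $s$-set heavy if its $\nu_s$-probability exceeds $2^{\kappa n+\eta}/\Lambda_s$. Then $T$ is heavy with probability at most $n^{-4}$.*

**Proof.** Suppose that the family $B$ of heavy sets has $\nu_s(B)>n^{-4}$. Then $\Lambda_s>1$ and $|B|\le\Lambda_s2^{-\kappa n-\eta}$. Put $\theta=n^{-4}/2$. Let $G'$ consist of those $A\in G$ for which at least a fraction $\theta$ of the $s$-subsets lie in $B$. By averaging, $|G'|\ge\theta|G|$.

Fix $A\in G'$. For a uniform $s$-subset $T$ of $A$, let $\Delta(T)=\min_{T'\in B}|T\setminus T'|$. Replacing one element of $T$ changes $\Delta$ by at most $1$. Revealing the elements of $T$ one at a time therefore gives a martingale with differences bounded by $1$.

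Put $\lambda=\sqrt{12n\ln n}$. By Azuma's inequality, each of the events $\Delta\ge\mathbb E\Delta+\lambda$ and $\Delta\le\mathbb E\Delta-\lambda$ has probability at most $n^{-6}<\theta$. Since $\Pr[\Delta=0]\ge\theta$, we get $\mathbb E\Delta<\lambda$. Hence $\Pr[\Delta>2\lambda]\le n^{-6}$.

At most $|B|n^{4\lambda}$ sets of size $s$ have $\Delta\le2\lambda$. So if $A$ is uniform in $G'$ and $T$ is a uniform $s$-subset of $A$, then
$$\operatorname{Ent}(T)\le\log|B|+4\lambda\log n+2\le\log\Lambda_s-\kappa n-\eta+4\lambda\log n+2.$$
On the other hand, $|G'|\ge g/(2n^8)$, so Lemma 4.2 applied to $G'$ gives $\operatorname{Ent}(T)\ge\log\Lambda_s-\kappa n-O(\log n)$. This is a contradiction for $\eta=4\lambda\log n+C\log n$ with a large constant $C$. □

We now describe the algorithm. Let $F$ be any downset on $[n]$ with $g=|F|-1\ge1$, and let $f_s$ be the number of its members of size $s$. Put $K=\lceil n^{15}2^{\kappa n+\eta}\rceil$. All sequences below consist of distinct elements of $[n]$.

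*Level 0.* The list $P_0$ consists of the empty sequence, and $W_0=1$.

*Level $s$, for $1\le s\le n$.* If $P_{s-1}$ is empty, let $P_s$ be empty and $W_s=0$. Otherwise do the following.

1. Generate $K$ sequences independently. Each is obtained by choosing a uniform entry of $P_{s-1}$ and appending a uniform unused element.
2. Let $P_s$ list, with repetitions, those whose underlying sets belong to $F$.
3. Put $W_s=W_{s-1}|P_s|/K$.

*Output.* Put $\hat f_s=\binom nsW_s$ and return $\hat g=\sum_{s\ge1}\hat f_s$.

The algorithm makes at most $nK$ membership tests and takes $2^{\kappa n+o(n)}$ steps.

**Lemma 4.4.** *We have $\mathbb E\hat g=g$. Put $\Theta=n^3g2^{-\gamma n}$. For every $t\ge1$ with $f_t\ge g/n^4$,*
$$\Pr\big[\hat g\le\Theta\ \text{ and }\ \hat f_t<(1-2n^{-3})f_t\big]\le n^{-4}.$$

**Proof.** Fix $t$ and put $p=f_t/\binom nt$. Let $\mathcal G$ be any set of sequences of length $t$ whose underlying sets lie in $F$. For a sequence $x$ of length at most $t$, let $\varphi(x)$ be the probability that a uniform extension of $x$ to length $t$ lies in $\mathcal G$. For $0\le s\le t$, let $\mu_s$ be $W_s$ times the average of $\varphi$ over $P_s$, or $0$ if $P_s$ is empty.

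As $F$ is a downset, $\varphi$ vanishes on the sequences discarded in step 2. Thus $\mu_s$ is $W_{s-1}$ times the average of $\varphi$ over all $K$ sequences generated at level $s$. Given the past, these $K$ values are independent, and each has expectation equal to the average of $\varphi$ over $P_{s-1}$. So $(\mu_s)$ is a martingale, and
$$\operatorname{Var}(\mu_s\mid\text{past})\le\frac{W_{s-1}\,\mu_{s-1}}K\max_{|x|=s}\varphi(x).\tag{5}$$
We always have $\mu_t\le W_t$. If $\mathcal G$ contains all eligible sequences, then $\mu_t=W_t$ and $\mu_0=p$. This shows that $\mathbb E\hat f_t=f_t$ for all $t$, and so $\mathbb E\hat g=g$.

Now let $f_t\ge g/n^4$, and apply Lemma 4.3 to the family $G$ of $t$-element members of $F$. Take for $\mathcal G$ those orderings of members of $G$ in which no nonempty prefix forms a heavy set. Then
$$(1-n^{-3})p\le\mu_0\le p.$$
If $x$ has length $s\ge1$ and underlying set $T$, then
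$$\varphi(x)\le\frac{\#\{A\in G:A\supseteq T\}}{\binom{n-s}{t-s}}=p\binom ns\nu_s(T).$$
Moreover $\varphi(x)=0$ if $T$ is heavy. Hence $\max_{|x|=s}\varphi(x)\le p\binom ns2^{\kappa n+\eta}/\Lambda_s$.

Stop the martingale at the first level $s\ge1$ with $\hat f_s>\Theta$. If it has not stopped before level $s$, then $W_{s-1}\le1$ and $\hat f_{s-1}\le\max\{1,\Theta\}$. Therefore
$$\binom nsW_{s-1}\le\min\Big\{\binom ns,\ n\max\{1,\Theta\}\Big\}\le n^4\Lambda_s.$$
By (5), step $s$ of the stopped martingale has conditional variance at most $n^{-11}p\,\mu_{s-1}$. Since $\mathbb E\mu_{s-1}\le p$, its final value has variance at most $n^{-10}p^2$.

On the event in the statement the martingale is never stopped, and $\mu_t\le W_t<\mu_0-n^{-3}p$. By Chebyshev's inequality this has probability at most $n^{-4}$. □

**Proof of Theorem 4.1.**

1\. *Part (a).* Take $\gamma=0$. By Markov's inequality, $\Pr[\hat g>\Theta]\le n^{-3}$. The levels with $f_t<g/n^4$ contribute at most $g/n^3$ to $g$. Applying Lemma 4.4 to the other levels shows that $\hat g\ge(1-3n^{-3})g$ with probability at least $1-2n^{-3}$. As $\hat g$ is nonnegative and unbiased,
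$$\mathbb E|\hat g-g|=2\,\mathbb E(g-\hat g)_+\le10n^{-3}g.$$
So the size of any downset on $[n]$ can be found with relative error $1/n$, with probability at least $1-10/n^2$.

To reach error $\varepsilon$ we use self-reduction, as in [16]. For $0\le i\le n$ and $T\subseteq[i]$, let
$$Z(i,T)=\#\{A\subseteq[n]\setminus[i]:A\cup T\in F\}.$$
Each $Z(i,T)$ is the size of a downset, and the values $0$ and $1$ are recognized exactly with at most $n+1$ tests. Estimate the other values by medians of $O(n)$ independent runs. With probability at least $0.9$, the whole table of estimates has relative error at most $1/n$. Entries are computed only when needed and are then stored.

Fix such a table. Starting at $(0,\varnothing)$, move from $(i,T)$ to $(i+1,T)$ or $(i+1,T\cup\{i+1\})$, with probabilities proportional to the two estimates. The walk ends at each $A\in F$ with some probability $\pi(A)$, which is computed along the way and satisfies
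$$\frac1{\pi(A)}\le\Big(\frac{n+1}{n-1}\Big)^n|F|\le8|F|.$$
The variable $1/\pi(A)$ has mean $|F|$ and variance at most $8|F|^2$. Since $|F|\le2g$, averaging over $O(\varepsilon^{-2})$ walks and subtracting $1$ estimates $g$ within $1+\varepsilon$. Each walk uses at most $2n$ table entries.

2\. *Part (b).* Some $t\ge1$ has $f_t\ge g/n$. By Lemma 4.4, with probability at least $1-n^{-4}$,
$$\hat g\ge\min\{\Theta,\ g/(2n)\}\ge10g2^{-\gamma n}.$$
By Markov's inequality, $\hat g\le10g$ with probability at least $0.9$. So $2^{\gamma n/2}\hat g/10$ estimates $g$ within $2^{\gamma n/2}$.

3\. *Part (c).* Every nonempty downset $F$ whose members have size at most $n-2$ is the family of removable sets of some hypothesis. To see this, take as objects a symbol $h$ and all nonempty $Y\subseteq[n]$ with $[n]\setminus Y\notin F$. Let $Y\sqcap Y'=Y\cup Y'$ if this union is an object, and let every other similarity be $h$. The nonempty sets that are not objects are closed upwards, so $\sqcap$ is associative. Adjoin an empty object below $h$, and take $X_i=\{i\}$ as the positive examples, with no negative examples. The removable sets are exactly the members of $F$. A call of $\sqcap$ can be answered with one membership query to $F$, and an equality test needs none.

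Fix $0<\sigma<1/2$ and $H(\sigma)+\gamma<d<1$. Put $s=\lceil\sigma n\rceil$ and $D=\lfloor dn\rfloor$. For a uniform $D$-subset $S$ of $[n]$, consider
$$F_0=\{T:|T|<s\},\qquad F_S=F_0\cup\{T:T\subseteq S\}.$$
For $F_0$ we have $g_\Sigma\le2^{H(\sigma)n}$, and for $F_S$ we have $g_\Sigma\ge2^D-1$. For large $n$, an estimate within $2^{\gamma n/2+o(n)}$ therefore distinguishes the two.

Suppose the algorithm makes at most $Q$ calls, and fix its random choices. Its runs on $F_0$ and $F_S$ coincide unless the run on $F_0$ queries a subset of $S$ of size at least $s$. A fixed set of size at least $s$ lies in $S$ with probability at most $\binom Ds/\binom ns$. The runs must differ with probability at least $1/3$, so
$$Q\ge\frac{\binom ns}{3\binom Ds}=2^{\psi(\sigma,d)n-o(n)}.$$
Finally, start from a maximizer in Definition 3.4 and decrease $\sigma$ slightly. This gives pairs of the required kind with $\psi(\sigma,d)$ arbitrarily close to $\kappa(\gamma)$. □

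Taking $D=s=\lfloor n/2\rfloor$ in the last construction shows that exact computation needs $\Omega(2^n/\sqrt n)$ calls. So the optimal base for operational algorithms is $2$ for the exact index and $1.0872\ldots$ for any fixed relative error.

## 5. POLYNOMIAL-TIME ESTIMATION IN THE BOOLEAN CASE

In this section the examples are given explicitly as sets, and algorithms may inspect them freely. Since $1\le g_\Sigma\le2^n$, the factor $2^{n/2}$ is trivially attainable.

**Theorem 5.1.**

*(a) For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish Boolean hypotheses with*
$$g_\Sigma\ge2^{\,n-n/(\log n)^{1-\delta}}\qquad\text{from those with}\qquad g_\Sigma\le2^{\,n/\log n},$$
*even when $m\le n^3$. Hence, unless* NP $\subseteq$ BPP, *no polynomial-time algorithm estimates $I_\Sigma$ on these inputs within $2^{\,n/2-n/(\log n)^{1-\delta}}$.*

*(b) There is a constant $C$ such that, unless* NP *has randomized quasipolynomial-time algorithms, no polynomial-time algorithm estimates $I_\Sigma$ for $m\le n^3$ within $2^{\,n/2-Cn(\log\log n)^2/\log n}$.*

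*(c) With $M=m+n$, a randomized polynomial-time algorithm estimates $I_\Sigma$ within $2^{\,n/2-\Omega(n\log\log M/\log M)}$.*

We begin with a reformulation and an auxiliary problem.

For a descriptor $z\notin h$, call the nonempty set $\{i:z\notin X_i\}$ *forbidden*. A set of size at most $n-2$ is removable exactly when it contains no forbidden set. Conversely, given a list of nonempty subsets of $[n]$, introduce one descriptor for each listed set and give it to the examples outside that set. Add one descriptor common to all examples and one private descriptor for each example. The examples are then distinct, and a set of size at most $n-2$ is removable exactly when it contains no listed set.

*The projection game problem.*

Given: a bipartite multigraph with edge set $E$, an alphabet of $L\ge2$ labels, and a partial map $\pi_e$ from labels to labels for each edge $e$.

Find: the *value*, which is the largest fraction of edges $e=(u,v)$ satisfying $\pi_e(a_u)=a_v$ under a labelling of the vertices.

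We use two published results.

* For an absolute constant $c_0$ and every $\epsilon=\epsilon(N)\in[1/\log N,\,1/8]$, 3SAT instances of size $N$ reduce to games with $\operatorname{poly}(N)$ edges and $\log L\le\epsilon^{-c_0}$, in time $\operatorname{poly}(N,L)$. The value is $1$ for satisfiable instances and at most $\epsilon$ otherwise (Moshkovitz and Raz [17]).
* If a projection game has value at most $\epsilon$, its $j$-fold parallel repetition has value at most $(4\epsilon)^{j/4}$ (Dinur and Steurer [18, Corollary 1.3]). The repeated game has $|E|^j$ edges and $L^j$ labels, and value $1$ is preserved.

**Lemma 5.2.** *Let a projection game, a power of two $q\ge2$, and $\beta\in(0,1/4)$ be given. Let $r$ be least with $q^r\ge L$, and put $Q=q^{r+1}\le q^2L$ and $k=\lfloor2q\ln L\rfloor+1$. In time $\operatorname{poly}(|E|,Q^k)$ one can construct a Boolean hypothesis with $n=|E|Q$ and $m\le|E|^2Q^{2k}+n+1$ such that:*

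1. *if the value is $1$, then $g_\Sigma\ge2^{(1-1/q)n}-1$;*
2. *if the value is less than $\beta^3/(16q^2)$, then $g_\Sigma\le2^{H(2\beta)n}$.*

**Proof.** Identify the labels with distinct vectors of $\mathbb F_q^r$. The examples are indexed by *points* $(e,w,c)\in E\times\mathbb F_q^r\times\mathbb F_q$. The points with a given $e$ form the *block* of $e$. A point $(e,w,c)$ *covers* a label $a$ if $w\cdot a=c$.

Labels $a,a'$ of left vertices $u,u'$ are *compatible* if $\pi_e(a)$ and $\pi_{e'}(a')$ are defined and equal whenever $e=(u,v)$ and $e'=(u',v)$ have a common right end.

Consider any two edges, possibly equal, with left ends $u,u'$, and a $k$-tuple of points from the block of each. Let $\mathcal L$ and $\mathcal L'$ be the sets of labels left uncovered by the first and the second tuple. If no $a\in\mathcal L$ and $a'\in\mathcal L'$ are compatible as labels of $u,u'$, forbid the set of all points in the two tuples. This defines the hypothesis and gives the size bounds.

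*Value 1.* Fix a labelling that satisfies all edges. From the block of each edge $(u,v)$, take the points that do not cover $a_u$. The labels $a_u$ are pairwise compatible, so the resulting set contains no forbidden set. Its size is $(1-1/q)n\le n-2$. All its subsets are removable, which proves statement 1.

*Small value.* It suffices to show that a removable set $T$ with $|T|\ge2\beta n$ forces value at least $\beta^3/(16q^2)$. Call a block *dense* if $T$ contains at least a fraction $\beta$ of it. At least a fraction $\beta$ of the blocks are dense.

Let $J$ be the part of $T$ in a dense block, and let $\beta'\ge\beta$ be its density. Call a label *rare* if less than a fraction $1/(2q)$ of $J$ covers it. For a uniform point of the block, the events of covering the various labels have probability $1/q$ and are pairwise independent. Their centred and normalized indicators $\chi_a$ are therefore orthonormal. A rare label satisfies $\langle1_J,\chi_a\rangle^2\ge\beta'^2/(4q)$, while $\|1_J\|^2=\beta'$. By Bessel's inequality there are at most $4q/\beta$ rare labels.

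A label that is not rare is missed by $k$ independent uniform points of $J$ with probability at most $e^{-k/(2q)}<1/L$. So some $k$-tuple from $J$ leaves at most $4q/\beta$ labels uncovered.

Let $U^*$ be the set of left ends of edges with dense blocks. For each $u\in U^*$, choose one such block and one such tuple, and let $\mathcal L_u$ be the set of uncovered labels. Since $T$ contains no forbidden set, $\mathcal L_u$ and $\mathcal L_{u'}$ contain compatible labels for all $u,u'\in U^*$, including $u=u'$.

Give each $u\in U^*$ a uniform label from $\mathcal L_u$. For each right vertex $v$ adjacent to $U^*$, fix an edge $e'=(u',v)$ with $u'\in U^*$. Choose $a'\in\mathcal L_{u'}$ uniformly and independently, and label $v$ with $\pi_{e'}(a')$ if this is defined. Label all remaining vertices arbitrarily. Every edge with left end in $U^*$ is satisfied with probability at least $(\beta/(4q))^2$. These edges make up at least a fraction $\beta$ of $E$, which proves statement 2. □

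**Proof of Theorem 5.1.** In the first two parts, $N$ is the size of a 3SAT instance and is large. Put $\ell=\log N$ and $\beta=\ell^{-2}$. We always take $q\le\ell$, so that $\ell^{-9}<\beta^3/(16q^2)$.

1\. *Part (a).* Put $\rho=\delta/4$. Apply [17] with $\epsilon=\ell^{-\alpha}$ for a sufficiently small constant $\alpha>0$, and repeat the game $\lceil40/\alpha\rceil$ times. The new game has polynomial size, $\log L\le\ell^\rho$, and value either $1$ or at most $\ell^{-9}$. Replicate all edges equally so that $|E|\ge N$.

Apply Lemma 5.2 with $q=\Theta(\ell^{1-3\rho})$. Then $2k\log Q=O(\ell^{1-\rho})$, so $Q^{2k}\le|E|$. The reduction is thus polynomial, with $m\le n^3$ and $\log n=\Theta(\ell)$. Also
$$1/q=o\big((\log n)^{\delta-1}\big),\qquad H(2\beta)=o(1/\log n).$$
This gives the stated gap. The gap exceeds the square of the stated factor, so an estimate within that factor distinguishes the two cases.

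2\. *Part (b).* Start with $\epsilon=1/8$ and repeat $\lceil36\log\ell\rceil$ times. The value is again $1$ or at most $\ell^{-9}$. Now $\log L=O(\log\ell)$ and $\log|E|=O(\ell\log\ell)$.

Take $q\in(\ell/2,\ell]$, so that $2k\log Q=O(\ell\log^2\ell)$. Replicate the edges so that $|E|\ge Q^{2k}$ and $\log|E|=\Theta(\ell\log^2\ell)$. The reduction is quasipolynomial, $m\le n^3$, and
$$1/q=O\big((\log\log n)^2/\log n\big),\qquad H(2\beta)=o(1/\log n).$$
The conclusion follows as in part (a).

3\. *Part (c).* If $n<1024$ or $M>2^n$, exact enumeration takes polynomial time. Otherwise put
$$b=\frac{n\log\log M}{64\log M}.$$
Form $Y\subseteq[n]$ by including each element independently with probability $1/4$. By linear programming, find the minimum $\tau$ of $\sum_{i\in Y}x_i$ subject to $x_i\ge0$ and $\sum_{i\in P}x_i\ge1$ for every forbidden $P\subseteq Y$. If $|Y|\ge n/8$ and $\tau\le4b$, estimate $g_\Sigma$ by $2^{(n+b)/2}$. Otherwise estimate it by $2^{(n-b)/2}$. We show that the estimate is within the factor $2^{(n-b)/2}$.

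Suppose the first answer is given. Take an optimal solution $x$ and keep each $i\in Y$ independently with probability $M^{-x_i}$. The expected number of forbidden sets kept entirely is at most $m/M\le1$. By convexity, the expected number of kept elements is at least
$$|Y|\,M^{-\tau/|Y|}\ge\frac n8M^{-32b/n}=\frac n{8\sqrt{\log M}}\ge b+2.$$
The last inequality holds because $n/(16\sqrt{\log M})$ is at least $b$ and at least $2$. Deleting one element from each kept forbidden set shows that some set of size $\lceil b\rceil+1\le n-2$ is removable. Hence $2^b\le g_\Sigma\le2^n$, and the first answer is always within the required factor.

The second answer is within that factor unless $g_\Sigma>2^{n-b}$. In that case we show that it is rarely given. Let $A$ be uniform in $F$, and let $p_i=\Pr[i\in A\mid A\cap[i-1]]$. By the chain rule,
$$\sum_i\mathbb E\,(1-H(p_i))=n-\log|F|\le b.$$
Generate $A$ and $Y$ together from independent uniform variables $\omega_i\in[0,1]$, putting $i\in A$ if $\omega_i<p_i$ and $i\in Y$ if $\omega_i<1/4$. For every $p\in[0,1]$,
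$$(1/4-p)_+\le(1/2-p)^2\le\tfrac12(1-H(p)),$$
where the second step is Pinsker's inequality. Therefore $\mathbb E|Y\setminus A|\le b/2$.

The set $A$ contains no forbidden set, so $Y\setminus A$ meets every forbidden subset of $Y$. Thus $\tau\le|Y\setminus A|$. By the Markov and Hoeffding inequalities, the second answer is given with probability at most $1/8+e^{-n/32}<1/3$. □

## 6. REMAINING QUESTIONS

1) The lower bound of Theorem 4.1 applies only to operational algorithms. We do not know whether an algorithm that inspects unrestricted Boolean data can achieve a base smaller than $1.0872\ldots$ with polynomial dependence on $m$.

2) Under the assumption of Theorem 5.1(b), the best saving over the exponent $n/2$ for $m\le n^3$ lies between the orders $n\log\log n/\log n$ and $n(\log\log n)^2/\log n$. The remaining factor $\log\log n$ is open.
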